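# Averaging the continuous stochastic gradient method: rates beyond Monte Carlo without bias correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The continuous stochastic gradient method (CSG) approximates the gradient of an integral by a Voronoi-weighted sum of gradients stored at earlier designs. We ask how accurate those designs are when they are averaged with the same weights. We consider a uniform parameter on the $d$-dimensional torus, a Lipschitz gradient, exact weights for the Euclidean product norm, and polylogarithmically decreasing stepsizes. The results hold almost surely on runs that converge to a nondegenerate interior minimizer in finite dimensions. For every $d\ge2$, the running mean of the weighted designs has error at most $n^{-1/2-1/d+o(1)}$. If $d\ge4$ and the gradient is $C^{1,1}$ in the parameter, this improves to $n^{-1/2-2/d+o(1)}$. Both are the minimax exponents of randomized integration. The iterates themselves can be much less accurate: for $d\ge4$, their root mean square error along the run is at most $n^{-1/4-1/d+o(1)}$, and this order is attained.

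**Keywords** Continuous stochastic gradient method · Voronoi weights · Iterate averaging · Rate of convergence

## 1 Introduction and problem statement

Throughout, $|\cdot|$ is the Euclidean norm, and $a_n\preceq b_n$ means $a_n\le n^{o(1)}b_n$. We study the problem

$$\min_{u\in U_{\rm ad}}F(u),\qquad F(u)=\int_{V_{\rm ad}}f(u,v)\,dv,\tag{1.1}$$

where each evaluation of $\nabla_uf$ requires the solution of a state problem, for instance for one load direction $v$.

The CSG method of Pflug et al. (2020) solves one state problem per iteration and keeps all results. Its search direction is a combination $\sum_k\alpha_k^n\nabla_uf(u_k,\omega_k)$ with weights taken from a Voronoi diagram. The designs $u_k$ are outdated, so this direction is usually regarded as a biased approximation of $\nabla F(u_n)$. It can also be regarded as an approximation of the gradient at another design, the barycenter $\sum_k\alpha_k^nu_k$. This suggests our question: *do the stored designs, averaged with the CSG weights, locate the minimizer more accurately than the iterates do?*

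Under Assumptions 1 and 2 below, and on runs converging to the minimizer, we prove the following bounds up to factors $n^{o(1)}$.

| Quantity | Error | Conditions |
|---|---|---|
| Iterates, in root mean square along the run | $n^{-1/4-1/d}$, attained | $d\ge4$ |
| Mean of the iterates | $n^{-1/2-1/d}$ | $d\ge4$ |
| Mean of the barycenters | $n^{-1/2-1/d}$ | $d\ge2$ |
| Mean of the barycenters | $n^{-1/2-2/d}$ | $d\ge4$, gradient $C^{1,1}$ in $v$ |

For $d\ge5$, a single run can therefore have iterates that are slower than the Monte Carlo rate $n^{-1/2}$ and averages that are faster.

Pflug et al. (2020) prove subsequential convergence without a rate. Grieshammer et al. (2022, 2023) treat constant stepsizes and conjecture rates, for empirical weights, that deteriorate with the nearest-neighbor distance as $d$ grows. The closest work is Geiersbach et al. (2026). They note that cancellation among the local errors of CSG has not been established and does not hold in general. They therefore add a correction that makes the direction unbiased. The resulting method, CARGO, has last-iterate rate $n^{-1/2-1/d}$ for strongly convex problems in Hilbert spaces with general sampling measures. It is related to the integration rule of Leluc et al. (2023).

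Our setting is narrower. Within it, we prove that the cancellation does occur along the trajectory, and that averaging gives the same exponent without any correction. For smoother data we obtain a larger exponent than the one proved for CARGO. Smoothness can also be exploited through a prescribed quadrature rule (Martin and Nobile 2021), but CSG needs no such choice.

Several tools are borrowed:

- Iterate averaging is due to Ruppert (1988) and Polyak and Juditsky (1992).
- Convex potentials for power diagrams appear in Aurenhammer et al. (1998).
- Lemma 9 combines decoupling (de la Peña and Giné 1999) with the martingale estimate of Freedman (1975).
- Section 3.3 uses the "be the leader" argument (Kalai and Vempala 2005) and the determinant argument of Lai and Wei (1982).
- Weighted random quadrature that profits from second derivatives goes back to Yakowitz et al. (1978).

Section 2 recalls the algorithm. Section 3 contains the analysis, which ends with Theorems 14 and 15. Section 4 proves the lower bound for the iterates, and Section 5 lists what remains open.

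### 1.1 Formal statement of the problem

**Assumption 1 (Objective functional)** *The set $U_{\rm ad}\subset\mathbb R^{d_u}$ is compact and convex. The set $V_{\rm ad}$ is the torus $\mathbb R^d/\mathbb Z^d$, $d\ge2$, with distance $\rho$. The gradient $g=\nabla_uf$ is Lipschitz on $U_{\rm ad}\times V_{\rm ad}$. At an interior point $u^*$,*

$$\nabla F(u)=H(u-u^*)+O(|u-u^*|^2),$$

*with $H$ symmetric and positive definite.*

A problem on the unit cube takes this form after the substitution $v_i\mapsto|2v_i-1|$. This preserves $F$ and Lipschitz continuity, though not higher smoothness.

**Assumption 2 (Step length)** *We have $\tau_n=\tau_0\log^{-\theta}(n+1)$ for some $\tau_0>0$ and $\theta>2$.*

## 2 Continuous stochastic gradient method

The original method allows any norm on the product space. We use the Euclidean one, as do Geiersbach et al. (2026).

**Algorithm 1 (CSG)** Fix $u_1\in U_{\rm ad}$. For $n=1,2,\dots$:

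1. Draw $\omega_n$ uniformly from $V_{\rm ad}$, independently of the past, and evaluate $g(u_n,\omega_n)$.
2. For $k\le n$, let $\alpha_k^n$ be the volume of the set of $v$ for which $k$ minimizes $|u_n-u_k|^2+\rho(v,\omega_k)^2$.
3. Set $\hat G_n=\sum_{k\le n}\alpha_k^ng(u_k,\omega_k)$ and $u_{n+1}=\mathcal P_{U_{\rm ad}}(u_n-\tau_n\hat G_n)$.

We consider the barycenter and two averages:

$$\hat u_n=\sum_{k\le n}\alpha_k^nu_k,\qquad \bar u_n=\frac1n\sum_{k\le n}u_k,\qquad \tilde u_n=\frac1n\sum_{k\le n}\hat u_k .$$

None of them is fed back into the algorithm or requires another state problem.

The following picture motivates the proof. Once the designs are closer together than the cell size $n^{-1/d}$, old gradients keep their weight, and the iterates oscillate around $u^*$. The dependence of the weights on the design damps this oscillation. We capture the damping by writing the barycenter, up to a small error, as the gradient of a convex function.

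## 3 Convergence analysis

We translate so that $u^*=0$. Except for the last assertion of Lemma 4, all statements in this section hold almost surely on the event $\{u_n\to0\}$, for large $n$. On this event the projection is eventually inactive.

Constants $c,C>0$ and $o(1)$ terms may depend on the problem and on the path. A term is *negligible* if it decays faster than every power of $n$, and we drop such terms. We write

$$q=d/2,\qquad \Sigma_n=\sum_{k\le n}|u_k|^2,\qquad \nu(u)=\nabla F(u)-Hu,$$

so that $|\nu(u)|\le C|u|^2$. The volume of the unit ball in $\mathbb R^d$ is $\kappa$.

### 3.1 Definitions and preliminary results

**Definition 3 (Design partitions)** A *$(\delta,r_0)$-partition* divides $U_{\rm ad}$ into $O(\delta^{-d_u}\log(2/r_0))$ Borel cells. Each cell has a scale $r\ge r_0$, has diameter at most $\delta r$, and satisfies $r\le\max(|u|,r_0)\le2r$ throughout. Such partitions are obtained by subdividing dyadic shells.

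**Lemma 4 (A priori estimate)** *We have $\sum_{k\le n}|u_k|^d\le C\log^3n$. If $F$ is strongly convex, then $u_n\to0$ almost surely.*

*Proof* For large $k$, we have $|u-\tau_k\nabla F(u)|\le(1-2c\tau_k)|u|$ near $0$. For strongly convex $F$, this holds on all of $U_{\rm ad}$.

Take a $(\delta,r_0)$-partition with a small fixed $\delta$. Let $\varrho_k$ be the covering radius of those $\omega_j$, $j\le k$, for which $u_j$ lies in the cell of $u_k$. Then $|\hat G_k-\nabla F(u_k)|\le C(\delta\max(|u_k|,r_0)+\varrho_k)$, and so

$$|u_{k+1}|\le(1-c\tau_k)|u_k|+C\tau_k(r_0+\varrho_k).\tag{3.1}$$

Since $u_k$ is determined before $\omega_k$, the samples drawn at successive visits to a cell are independent and uniform. For fixed $r_0$, this gives $\varrho_k\to0$. In the strongly convex case we obtain $\limsup|u_k|\le Cr_0$ for every $r_0$, which proves the last assertion.

Now take $r_0=1/n$. A union bound over a grid and the Borel–Cantelli lemma give $\varrho_k^d\le C(\log n)/i$ whenever $k\le n$ is the $i$th visit to its cell. Hence $\sum_{k\le n}\varrho_k^d\le C\log^3n$. By convexity of $t\mapsto t^d$, (3.1) implies

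$$c|u_k|^d\le(|u_k|^d-|u_{k+1}|^d)/\tau_k+C(n^{-d}+\varrho_k^d).$$

Summation by parts finishes the proof, because $1/\tau_k-1/\tau_{k-1}\to0$. □

The next definition replaces the squared distances $\rho(v,\omega_k)^2$ by variables independent of the trajectory.

**Definition 5 (Model weights)** Let $E_1,E_2,\dots$ be independent with $\mathbf P(E_k>s)=e^{-\kappa s^q}$. The symbols $\mathbf P$ and $\mathbf E$ refer to these variables only, with the designs frozen. Put

$$S_n(u)=\min_{k\le n}\big(|u-u_k|^2+E_k\big),\qquad W_n=\min_{k\le n}E_k,$$

and let $K_n(u)$ be the index attaining $S_n(u)$. Define

$$\psi_n(u)=\tfrac12\mathbf E\big[|u|^2-S_n(u)+W_n\big],\qquad M_n(u)=\mathbf Eu_{K_n(u)},\qquad \nu_n(u)=\mathbf E\nu(u_{K_n(u)}).$$

For fixed $u$ and $n$, write $w_k=|u-u_k|^2$ and

$$\eta_k(s)=\kappa q(s-w_k)_+^{q-1},\qquad \Lambda(s)=\kappa\sum_{k\le n}(s-w_k)_+^q,\qquad c_{jk}=\int_0^\infty\eta_j\eta_ke^{-\Lambda}\,ds .$$

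The pair $(K_n,S_n)$ has density $\eta_k(s)e^{-\Lambda(s)}$. Thus $\Lambda(S_n)$ is standard exponential, and $\sum_jc_{jk}=\mathbf E\eta_k(S_n)$.

Let $\bar h_n=n^{-1/d}\log^2n$. By Lemma 4, at least half of $u_1,\dots,u_n$ have norm at most $\bar h_n$. Hence, outside an event of negligible $\mathbf P$-probability,

$$S_n(u)\le(|u|+2\bar h_n)^2,\qquad |u_{K_n(u)}|\le2|u|+2\bar h_n .\tag{3.2}$$

**Lemma 6 (Potential)** *The function $\psi_n$ is convex, $\psi_n(0)\le0$, and $\nabla\psi_n=M_n$. Moreover:*

a) *For any vectors $a_k$ and any direction $x$,*
$$\partial_x\mathbf Ea_{K_n(u)}=\sum_{j,k}c_{jk}\langle u_j-u_k,x\rangle(a_j-a_k).$$
*If $d\ge3$, then $\|\nabla^2\psi_n\|\le C\log^2n$ on $\mathbb R^{d_u}$.*

b) $(n+1)\psi_{n+1}(z)\ge n\psi_n(z)+\langle z,u_{n+1}\rangle-\tfrac12|u_{n+1}|^2$.

*Proof* The first assertions follow from

$$2\psi_n(u)=\mathbf E\big[\max_k(2\langle u,u_k\rangle-|u_k|^2-E_k)+W_n\big].$$

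a) The probability $\pi_k=\int\eta_ke^{-\Lambda}ds$ satisfies $\partial\pi_k/\partial w_j=c_{jk}$ for $j\ne k$. It is unchanged by a common shift of all $w_j$. Hence $\partial_x\pi_k=2\sum_jc_{jk}\langle u_k-u_j,x\rangle$, and symmetrization gives the formula. By Hölder's inequality and Lemma 4,

$$\|\nabla^2\psi_n\|\le4\sum_k|u_k|^2\mathbf E\eta_k(S_n)\le C\Big(\sum_k|u_k|^d\Big)^{2/d}\mathbf E\Lambda(S_n)^{1-1/q}\le C\log^2n .$$

b) Put $S=S_n(z)$, $w=|z-u_{n+1}|^2$ and $\zeta(s)=(\Lambda(s)/\kappa n)^{1/q}$. Then $\zeta(S)$ has the law of $W_n$. Since $q\ge1$, Minkowski's inequality shows that $\zeta$ is 1-Lipschitz. So both $\zeta(s)$ and $s-\zeta(s)$ are nondecreasing.

The function $\chi(t)=\mathbf E(t-E_1)_+$ is convex, and $\mathbf E\chi'(W_n)=1/(n+1)$. By convexity and Chebyshev's association inequality,

$$\begin{aligned}2(\psi_{n+1}-\psi_n)(z)&=\mathbf E\big[\chi(S-w)-\chi(\zeta(S))\big]\ge\mathbf E\big[\chi'(\zeta(S))(S-\zeta(S)-w)\big]\\&\ge\frac{\mathbf ES-\mathbf EW_n-w}{n+1}=\frac{|z|^2-2\psi_n(z)-w}{n+1}.\end{aligned}$$

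This is the claim. □

**Definition 7 (Block notation)** Fix a small $\varepsilon>0$. For a large $N$ and $N<n\le2N$, put

$$h=N^{-1/d},\qquad R=N^\varepsilon h,\qquad [u]=\min(|u|,R),\qquad \sigma^2=\frac1N\sum_{k\le2N}[u_k]^2+N^{-2}.$$

The letter $\ell$ denotes a factor $N^{C\varepsilon}$ whose exponent $C$ depends only on $d$ and may change from line to line.

**Lemma 8 (Local estimates)** *Let $|u|\le2R$ and $|z|\le R$. Then:*

a) $\mathbf E|u_{K_n(u)}|^2\le\ell\sigma^2$.

b) $|M_n(u)-M_n(0)|\le\ell|u|\sigma^2/h^2$ *and* $|\nu_n(u)-\nu_n(0)|\le\ell|u|\sigma^2/h$.

c) $|M_n(u)-M_{n-1}(u)|+h^{-1}|\nu_n(u)-\nu_{n-1}(u)|\le\ell([u_n]+\sigma)/N$.

d) *For every $y\in U_{\rm ad}$,* $\ \mathbf E|u_{K_n(y)}|^2\le C\langle M_n(y)-M_n(z),y-z\rangle+\ell\sigma^2$.

e) *If $|z|=h$, then* $\psi_n(z)\le\langle z,\bar u_n\rangle+\ell\sigma^2+\Sigma_n/n$.

*Proof* By (3.2), we may assume $S_n(u)\le9R^2$. Then only designs with $|u_k|\le5R$ can be selected, and each needs $E_k\le9R^2$, which has probability at most $\ell/N$. This proves a).

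Similarly, $\eta_k(S_n)\le CR^{d-2}\mathbf 1\{|u_k|\le5R\}$, so b) follows from Lemma 6 a).

The index $n$ replaces $K_{n-1}(u)$ only if $E_n\le9R^2$ and $|u_n|\le5R$. Since $E_n$ is independent of $K_{n-1}(u)$, part a) gives c).

For d), let $K=K_n(y)$ and $K'=K_n(z)$. The minimality of $K$ gives

$$2\langle u_K-u_{K'},y-z\rangle\ge|z-u_K|^2+E_K-S_n(z)\ge0 .$$

By (3.2), we may assume $S_n(z)\le4R^2$. If $|u_K|^2+E_K\ge20R^2$, the middle expression is then at least $|u_K|^2/4$. The remaining event contributes at most $\ell\sigma^2$, as in a).

For e), put $a_k=\langle z,u_k\rangle\mathbf 1\{|u_k|\le R\}$, so that $\langle z,u_k\rangle-|u_k|^2/2\le a_k$. Let $J$ attain $W_n$. It is uniform and independent of $W_n$, and

$$\psi_n(z)\le\mathbf Ea_J+\sum_k\mathbf E\big(a_k-a_J-\tfrac12(E_k-W_n)\big)_+ .$$

Given $J\ne k$ and $W_n$, the density of $E_k-W_n$ on $[0,4hR]$ is at most $C(W_n+R^2)^{q-1}$. So the sum is at most $CR^{d-2}\sum_ka_k^2\le\ell\sigma^2$. Finally, $\mathbf Ea_J\le\langle z,\bar u_n\rangle+\Sigma_n/n$. □

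### 3.2 Error in the approximate gradient

The designs depend on earlier samples, so the cells are not determined by independent data. The next lemma shows that integration over $v$ removes most of this dependence.

Let $\mathcal Y$ be a set with at most $n^C$ elements. Let $y_k\in\mathcal Y$ be a function of $\omega_1,\dots,\omega_{k-1}$. Assign to each $y\in\mathcal Y$ a radius $\varrho(y)$ whose ball has volume at most $p$, where $1/n\le p\le4^{-4}$. Let $p_k$ be this volume for $y_k$, and put

$$\mathcal C(v)=\{(k,y_k,\omega_k):k\le n,\ \rho(v,\omega_k)<\varrho(y_k)\}.$$

Define $\mathcal C'(v)$ in the same way from fresh independent uniform points $\omega_k'$, with the $y_k$ frozen. We write $\mathbb E'$ for expectation over auxiliary randomness.

**Lemma 9 (Decoupling)** *Let $\phi$ be measurable with $|\phi|\le1$, let $m\ge\log^2n$, and put $s^2=\mathbb E'\int\phi(v,\mathcal C'(v))^2dv$. Outside an event of uniformly negligible probability, $\sum_kp_k\le m$ implies*

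$$\Big|\int\phi(v,\mathcal C(v))\,dv-\mathbb E'\!\int\phi(v,\mathcal C'(v))\,dv\Big|\le Cm^3\sqrt p\,(s+p^{1/4}),$$

*and $\sum_kp_k\ge\log^2n$ implies that $\{v:\mathcal C(v)=\emptyset\}$ has negligible volume.*

*Proof* For fixed $v$, the process $\mathbf 1\{\text{no index up to }j\text{ occurs in }\mathcal C(v)\}\exp(\sum_{k\le j}p_k)$ is a supermartingale. Fubini's theorem and Markov's inequality give the second claim.

A *list* $B$ is a partial map from $\{1,\dots,n\}$ to $\mathcal Y$. For each $v$, form a hybrid configuration consisting of

- the entries of $\mathcal C(v)$ with index at most $j$, and
- for each $k>j$ in the domain of $B$, an entry with label $B(k)$ and an independent uniform point in the ball of radius $\varrho(B(k))$ around $v$.

Let $T_j(B)$ be the $\mathbb E'$-expectation of $\int\phi\,dv$ for this configuration. Define $T_j^{(2)}(B)$ likewise for $\phi^2$. Let $B^{j+}$ and $B^{j-}$ be $B$ with its $j$th entry set to $y_j$ and deleted, respectively. For fixed $B$,

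$$\Delta_j(B)=T_j(B)-p_jT_{j-1}(B^{j+})-(1-p_j)T_{j-1}(B^{j-})$$

is a martingale difference. Inserting $\omega_j$ changes the integrand only on a set of volume $p_j$. Hence $|\Delta_j|\le4p_j$, and the Cauchy–Schwarz inequality bounds the conditional variance by

$$V_j(B)\le2p_j^2\big(T^{(2)}_{j-1}(B^{j+})+T^{(2)}_{j-1}(B^{j-})\big)\le4p_j^2.\tag{3.3}$$

For $4p\gamma\le1$, the processes $\exp(\pm\gamma\sum\Delta_i-\gamma^2\sum V_i)$ are supermartingales. So, with probability at least $1-2e^{-m^2}$,

$$\Big|\sum_{i\le j}\Delta_i(B)\Big|\le\gamma\sum_{i\le j}V_i(B)+m^2/\gamma\qquad\text{for all }j\le n.\tag{3.4}$$

There are $n^{O(m)}$ lists with at most $8m+1$ entries. We may therefore assume (3.4) for all such lists, for all dyadic $\gamma\in[1,1/(4p)]$, and for both $\phi$ and $\phi^2$.

Now freeze the trajectory. Let $\mathcal B$ contain each $(k,y_k)$ independently with probability $p_k$. By the Chernoff bound, it has more than $8m$ entries with probability at most $e^{-m}$. Since $\sum_j|\Delta_j|\le4m$, this event contributes a negligible amount below. Telescoping shows that the difference to be estimated equals

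$$T_n(\emptyset)-\mathbb E'T_0(\mathcal B)=\mathbb E'\sum_j\Delta_j(\mathcal B).$$

The same telescoping for $\phi^2$, stopped at $j-1$, and (3.4) with $\gamma\asymp p^{-1/2}$ give

$$\mathbb E'T^{(2)}_{j-1}(\mathcal B^{j\pm})\le\mathbb E'T^{(2)}_0(\mathcal B^{j\pm})+Cm^2\sqrt p .$$

Furthermore,

$$p_j\mathbb E'T_0^{(2)}(\mathcal B^{j+})=\mathbb E'\big[T_0^{(2)}(\mathcal B)\mathbf 1\{(j,y_j)\in\mathcal B\}\big],\qquad \mathbb E'T_0^{(2)}(\mathcal B^{j-})\le2s^2.$$

Thus (3.3) yields $\mathbb E'\sum_jV_j(\mathcal B)\le Cm^3p(s^2+\sqrt p)$. Averaging (3.4) over $\mathcal B$ with $1/\gamma\asymp\sqrt p(s+p^{1/4})$ completes the proof. □

For a Lipschitz function $\varphi$ on $U_{\rm ad}\times V_{\rm ad}$, put $\bar\varphi(u)=\int\varphi(u,v)dv$ and

$$e_n=\sum_k\alpha_k^n\varphi(u_k,\omega_k)-\mathbf E\bar\varphi(u_{K_n(u_n)}).$$

Let $e_n^0$ be the same quantity with all designs replaced by $0$. It is the error of the ordinary Voronoi rule for $\varphi(0,\cdot)$.

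**Proposition 10 (Cancellation of errors)**

a) *We have $|e_n|\preceq(|u_n|+n^{-1/d})^{1+d/2}$ and $|e_n^0|\preceq n^{-1/2-1/d}$.*

b) *If $|u_n|\le2R$ and $0\le n-n'\le3\sqrt n$, then*
$$|e_n-e^0_{n'}|\le\ell N^{-1/2}\big(|u_n|+\sigma+hN^{-1/4}\big).$$
*Moreover, $|e_n^0-e_{n'}^0|\preceq n^{-3/4-1/d}$ for all such $n,n'$.*

c) *If $\varphi(0,\cdot)\in C^{1,1}$, then $|e_n^0|\preceq n^{-1/2-2/d}$.*

*Proof* We argue componentwise. The argument applies equally to the zero design sequence, which gives the statements about $e^0_n$ in a) and b).

Round the designs to points $y_k$ of an $n^{-10}$-net $\mathcal Y$ containing $0$. Almost surely, $\rho(\omega_j,\omega_k)\ge n^{-3}$ for all $j<k\le n$ and large $n$. The difference $\rho(v,\omega_j)^2-\rho(v,\omega_k)^2$ is affine on boundedly many pieces, with slope at least $2n^{-3}$. So rounding changes the selected index only on volume $O(n^{-5})$. It changes $K_n$ with probability $O(n^{-8})$, since $E_k$ has bounded density. These errors are below all stated bounds. We apply Lemma 9 simultaneously to polynomially many choices of the data, and may then choose among them after seeing the trajectory.

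a) For $u\in\mathcal Y$ and small $t\in n^{-10}\mathbb N$, take $\varrho(y)^2=(t-|u-y|^2)_+$ and $p=\kappa t^q$. Choose $u=y_n$ and the least $t$ with $\sum p_k\ge\log^2n$. Then $\sum p_k\le m:=2\log^2n$ and $p\ge1/n$. As for (3.2), $\sqrt t\le|u_n|+2\bar h_n$.

Whenever $\mathcal C(v)\ne\emptyset$, it contains the index $K$ minimizing $|u-y_k|^2+\rho(v,\omega_k)^2$. Use

$$\phi=\big(\varphi(y_K,\omega_K)-\varphi(u,v)\big)/(C\sqrt t),$$

with $\phi=0$ on the empty configuration. Lemma 9 replaces the samples by fresh ones at cost $\preceq t^{(1+q)/2}$.

For fresh samples, substitute $\omega'_k=v+\zeta_k$. The selected index depends only on the uniform offsets $\zeta_k$. Integration over $v$ therefore turns $\varphi(y_K,v+\zeta_K)$ into $\bar\varphi(y_K)$. After truncation at $\varrho(y_k)^2$, the laws of $\rho(0,\zeta_k)^2$ and $E_k$ differ by at most $p_k^2$ in total variation. Passing to the $E_k$ costs $C\sqrt t\,mp$, which proves a).

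b) Take $\varrho\equiv4R$ and $m=np\le\ell$. Let $K$ be as above, and let $K^0$ be the index at most $n'$ whose sample is nearest to $v$. Use

$$\phi=\big(\varphi(y_K,\omega_K)-\varphi(0,\omega_{K^0})\big)/(CR),$$

with $\phi=0$ if $K^0$ is absent or $|y_K|>6R$. By the nonemptiness statement of Lemma 9, applied as in a), $\mathcal C(v)$ identifies both indices correctly outside a set of negligible volume. We have

$$R^2\phi^2\le C[y_K]^2+CR^2\mathbf 1\{K\ne K^0\}.$$

For fresh samples, $\mathbb E'[y_K]^2\le p\sum_k[y_k]^2\le\ell\sigma^2$. The event $K>n'$ has probability at most $3p\sqrt n$. Otherwise, $K\ne K^0$ requires two indices $j\ne k$ in $\mathcal C'(v)$ with

$$0\le\rho(v,\omega_k')^2-\rho(v,\omega_j')^2\le C(|u|^2+[y_j]^2).$$

For a given pair, this has probability at most $CpR^{d-2}(|u|^2+[y_j]^2)$. Summation gives $R^2s^2\le\ell(|u|^2+\sigma^2+h^2N^{-1/2})$. Lemma 9 and the identification of the mean in a) prove b).

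c) Abbreviate $\varphi=\varphi(0,\cdot)$, and let $\zeta(v)$ be the vector from $v$ to its nearest sample. Since $\nabla|\zeta|^2=-2\zeta$ almost everywhere, integration by parts gives

$$e_n^0=\int\Big(\varphi(v+\zeta)-\varphi(v)-\langle\nabla\varphi(v),\zeta\rangle+\tfrac12\Delta\varphi(v)|\zeta|^2\Big)dv .$$

The integrand is $O(|\zeta|^2)$, and its integral vanishes for every constant $\zeta$. Apply Lemma 9 as in a), with zero designs and the integrand divided by $Ct$. The fresh-sample mean is zero, so $|e_n^0|\preceq t\sqrt p\preceq n^{-1/2-2/d}$. □

### 3.3 Convergence result

Until Theorem 14, let $d\ge3$ and $\varphi=g$. We work on blocks $I=(N,2N]$, where $N$ is a large power of two. Put

$$a^2=\frac1N\sum_{k\le2N}[u_k]^2+N^{A\varepsilon}h^2N^{-1/2},\qquad \lambda=a^2/R^2 .$$

We fix $A$ large, depending only on $d$, and require $(A+1)\varepsilon\le1/d$. Then $\sigma\le a$, $\lambda\le3$, and every factor $\ell$ below satisfies

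$$\ell N^{-1/2}\le N^{-\varepsilon}\lambda,\qquad \ell hN^{-1/4}\le N^{-\varepsilon}a,\qquad \ell R\le N^{-\varepsilon}.\tag{3.5}$$

In particular, $N\lambda^2\ge1$ and $\ell R^2\le h$.

Let $\tilde e_n$ be the piecewise linear interpolant of $e_n^0$ at the perfect squares. By Proposition 10,

$$|\tilde e_n|\preceq hN^{-1/2},\qquad|\tilde e_n-e_n^0|\preceq hN^{-3/4},\qquad|\tilde e_n-\tilde e_{n-1}|\preceq hN^{-5/4}.$$

Define $b_n=H^{-1}(\tilde e_n+\nu_n(0))$ and $\beta_n=nb_n-(n-1)b_{n-1}$. Lemma 8 a), c) and (3.5) give

$$|b_n|\le C\lambda h,\qquad |\beta_n|+N|b_n-b_{n-1}|\le CN^{-\varepsilon}([u_n]+a).\tag{3.6}$$

We compare the iterates with the minimizer $z_n$ of

$$P_n(z)=n\psi_n(z)+n\langle b_n,z\rangle+\tfrac12N\lambda|z|^2\quad\text{over }|z|\le R .$$

The remaining arguments are pathwise, so it does not matter that $\lambda$ and $b_n$ depend on later samples. The optimality condition reads

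$$M_n(z_n)+b_n=-\mu_nz_n,\qquad \mu_n\ge N\lambda/n\ge\lambda/2,\tag{3.7}$$

where we take $\mu_n=N\lambda/n$ if $|z_n|<R$. Put $x_n=u_n-z_n$. Call $n$ *near* if $|u_n|\le2R$, and *far* otherwise. Let

$$\vartheta_n=|\beta_n||z_n|+\begin{cases}|\langle u_n,x_n\rangle|,&n\text{ near},\\ CR^2,&n\text{ far}.\end{cases}$$

Finally, let $\Theta_n=C+\sum_{N_0<k\le n}\vartheta_k$, for a large initial index $N_0$, and $\bar\mu=\lambda+\Theta_{2N}/(NR^2)$.

**Lemma 11 (Accumulated error)** *For suitable constants in $\vartheta_n$ and $\Theta_n$,*

$$P_n(z_n)\ge-\Theta_n,\qquad \mu_n\le\min(\bar\mu,C),\qquad NR^2\bar\mu\le3\Theta_{2N}+N^{A\varepsilon+1/2-2/d}.$$

*Proof* From one block to the next, $R$ decreases and $N\lambda$ increases. So $z_n$ is admissible for $P_{n-1}$, and the quadratic term does not decrease. We claim that

$$P_n(z_n)-P_{n-1}(z_{n-1})\ge\tfrac12[u_n]^2-\vartheta_n .$$

For near $n$, this follows from Lemma 6 b) and the identity $\langle z_n,u_n\rangle-\frac12|u_n|^2=\frac12|u_n|^2-\langle u_n,x_n\rangle$. For far $n$, it follows from $\psi_n(z_n)\ge-CR^2$, which holds by (3.2), and

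$$\psi_n-\psi_{n-1}\ge-\tfrac12\mathbf E(W_{n-1}-W_n)\ge-Ch^2/n .$$

Summation gives $\frac12\sum_{k\le n}[u_k]^2-P_n(z_n)\le\Theta_n$, also when every term is truncated at the current radius $R$. Since $P_n(z_n)\le P_n(0)\le0$, the first and third claims follow.

If $|z_n|<R$, then $\mu_n\le\lambda$. If $|z_n|=R$, convexity and (3.7) give

$$\mu_nR^2\le-\psi_n(z_n)-\langle b_n,z_n\rangle\le\Theta_n/n+\lambda R^2 .$$

In that case also $\mu_nR\le|M_n(z_n)|+|b_n|\le CR$. □

The progress of the algorithm is measured by

$$\Gamma_n=\langle M_n(u_n)-M_n(z_n),x_n\rangle\ge0,\qquad \Xi_n=\Gamma_n+\mu_n(|z_n|^2+|u_n|^2).$$

With $D_n=\max(|u_n|,R)$, put

$$X=\sum_{n\in I}\Xi_n/D_n^2,\qquad Y=\sum_{n\in I\text{ far}}|u_n|^{d/2}.$$

**Lemma 12 (Tracking)** *We have $X\preceq N\bar\mu^2+Y$.*

*Proof* The function $P_n/n$ is $\lambda/2$-strongly convex. For $n,n+1\in I$, Lemma 8 c), (3.5) and (3.6) therefore give

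$$|z_{n+1}-z_n|\le\frac{\ell([u_{n+1}]+a)}{N\lambda}\le\tau_n\lambda([u_{n+1}]+a).$$

Since $\hat G_n=HM_n(u_n)+\nu_n(u_n)+e_n$, equation (3.7) yields

$$x_{n+1}=x_n-\tau_nH\big(M_n(u_n)-M_n(z_n)-\mu_nz_n+r_n\big),$$

where

$$Hr_n=e_n-\tilde e_n+\nu_n(u_n)-\nu_n(0)+(z_{n+1}-z_n)/\tau_n.$$

For near $n$, we use Proposition 10 b) and Lemma 8 b). For far $n$, we use Proposition 10 a) and Lemma 8 a), d). With (3.5), they give

$$|r_n|\le C\lambda(|u_n|+[u_{n+1}]+a)+\mathbf 1\{n\text{ far}\}\big(C\Gamma_n+N^{o(1)}|u_n|^{1+d/2}\big).$$

Expand $\|x_{n+1}\|^2$, where $\|x\|^2=\langle x,H^{-1}x\rangle$. Convexity and Lemma 6 a) give $|M_n(u_n)-M_n(z_n)|^2\le C\Gamma_n\log^2N$, and $\tau_n\log^2N\to0$. Moreover,

$$-\langle x_n,z_n\rangle\ge\tfrac12(|z_n|^2-|u_n|^2),\qquad \mu_n\le C,\qquad x_n\to0,\qquad \Gamma_n\to0.$$

Young's inequality now gives

$$\frac{\|x_{n+1}\|^2-\|x_n\|^2}{\tau_n}\le-\Gamma_n-\tfrac12\mu_n|z_n|^2+C\bar\mu\big(|u_n|^2+[u_{n+1}]^2+a^2\big)+\mathbf 1\{n\text{ far}\}N^{o(1)}|u_n|^{2+d/2}.$$

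Multiply by $\tau_n/(R^2+\|x_n\|^2)$, whose denominator is comparable to $D_n^2$. The left side is then at least the increment of $\log(R^2+\|x_n\|^2)$. These increments sum to $O(\log N)$.

We have $|u_n|^2/D_n^2=[u_n]^2/R^2$, and these terms sum to at most $N\lambda$. The index $n=2N$ contributes $O(1)$ to $X$. Hence $X\preceq1+N\lambda\bar\mu+Y$. □

The next lemma expresses the damping. Each visit to a region adds curvature to $\psi_n$ there.

**Lemma 13 (Curvature)** *Let $Q$ be a cell of scale $r$ in a $(\log^{-2}N,h)$-partition, and let $D=\max(r,R)$. Then*

$$\sum_{n\in I,\ u_n\in Q}|\langle u_n,x_n\rangle|\preceq D^{3/2}r^{(1-d)/2}(X+N\lambda^2)^{1/2}.$$

*Proof* Let $u_n\in Q$, $x=x_n$ and $\varrho=r/\log^2N$. At most $Cr^{-d}\log^3N$ of the first $2N$ designs lie within $4\varrho$ of $u_n$. This is trivial if $r=h$, and follows from Lemma 4 otherwise. So $\Lambda(9\varrho^2)\le1$ at every point $u'$ with $|u'-u_n|\le\varrho$.

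Fix such a point, and put $s_0=\frac92\varrho^2$. If $u_k\in Q$, then $\eta_k(s)\ge c\varrho^{d-2}$ for $s\ge s_0$. Since $\eta_j$ is nondecreasing,

$$\int_0^{s_0}\eta_je^{-\Lambda}\,ds\le e\int_{s_0}^{2s_0}\eta_je^{-\Lambda}\,ds .$$

Hence $c_{jk}\ge c\varrho^{d-2}\,\mathbf P(K_n(u')=j)$ for every $j$. Lemma 6 a) and Jensen's inequality give

$$\langle x,\nabla^2\psi_n(u')x\rangle\ge c\varrho^{d-2}\sum_{k\le n,\ u_k\in Q}\langle u_k-M_n(u'),x\rangle^2 .$$

We have $\Gamma_n=\int_0^1\langle x,\nabla^2\psi_n(u_n-tx)x\rangle dt$ and $|x|\le3D$. Restricting to $t\le\varrho/(3D)$, we find a point $u'$ on this segment for which the last sum is $\preceq Dr^{1-d}\Gamma_n$.

By monotonicity of $M_n$ and (3.7), $|\langle M_n(u')+b_n,x\rangle|\le2\Xi_n$. By (3.2) and (3.6), the same quantity is $\preceq rD$. Therefore $\langle M_n(u'),x\rangle^2\preceq rD\,\Xi_n+\lambda^2h^2D^2$. For the matrix

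$$A_n=N^{-2}\,{\rm Id}+\sum_{k\le n,\ u_k\in Q}u_ku_k^T,$$

we conclude that

$$\langle x_n,A_nx_n\rangle\preceq D^3r^{1-d}\big(\Xi_n/D_n^2+\lambda^2\big).$$

On the other hand,

$$\langle u_n,A_n^{-1}u_n\rangle=1-\frac{\det A_{n-1}}{\det A_n}\le\log\frac{\det A_n}{\det A_{n-1}},$$

and these terms sum to $O(\log N)$. The Cauchy–Schwarz inequality proves the claim. □

**Theorem 14 (Rate of the iterates)** *Let Assumptions 1 and 2 hold. Almost surely on $\{u_n\to u^*\}$,*

$$\frac1n\sum_{k\le n}|u_k-u^*|^2\preceq\begin{cases}n^{-1/2-2/d},&d\ge4,\\ n^{-1/2-1/d},&d=2,3.\end{cases}$$

*Proof* The case $d=2$ is Lemma 4, so let $d\ge3$. The partition in Lemma 13 has $N^{o(1)}$ cells. A far index lies in a cell with $r>R$, and satisfies $\langle u_n,x_n\rangle\ge|u_n|^2/2\ge r^2/2$. Hence $Y\preceq(X+N\lambda^2)^{1/2}$. Together with Lemma 12, this gives

$$X\preceq N\bar\mu^2,\qquad Y\preceq\sqrt N\,\bar\mu .\tag{3.8}$$

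We bound the three contributions to $\Theta_{2N}-\Theta_N$. Near indices lie in cells with $h\le r\le2R$, so

$$\sum_{\rm near}|\langle u_n,x_n\rangle|\preceq R^{3/2}h^{(1-d)/2}\sqrt N\,\bar\mu=N^{-\varepsilon/2}NR^2\bar\mu .$$

For far indices,

$$\sum_{\rm far}R^2\le R^{2-d/2}Y\preceq N^{-d\varepsilon/2}NR^2\bar\mu .$$

Finally, $\sum_I|z_n|^2\le8R^2X/\lambda+Na^2\preceq NR^2\bar\mu^2/\lambda$. By (3.6) and the Cauchy–Schwarz inequality,

$$\sum_I|\beta_n||z_n|\preceq N^{-\varepsilon}NR^2\bar\mu .$$

With Lemma 11, we obtain for large $N$

$$\Theta_{2N}-\Theta_N\le N^{-\varepsilon/3}\big(\Theta_{2N}+N^{A\varepsilon+1/2-2/d}\big).$$

The factors $N^{-\varepsilon/3}$ are summable over powers of two. Iteration therefore gives

$$\Theta_{2N}+NR^2\bar\mu\le CN^{A\varepsilon}\big(1+N^{1/2-2/d}\big).\tag{3.9}$$

Near indices contribute at most $4Na^2\le4NR^2\bar\mu$ to $\sum_I|u_n|^2$. If $d\ge4$, far indices contribute at most $R^{2-d/2}Y\preceq NR^2\bar\mu$. If $d=3$, they contribute at most $CY\preceq N^{1/6+A\varepsilon}$. Sum over the blocks and let $\varepsilon$ tend to zero along a sequence. □

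**Theorem 15 (Main theorem)** *Let Assumptions 1 and 2 hold. The following statements hold almost surely on $\{u_n\to u^*\}$. This event has probability one if $F$ is strongly convex.*

a) *For every $d\ge2$,* $\ |\tilde u_n-u^*|\preceq n^{-1/2-1/d}$.

b) *If $d\ge4$ and $g(u^*,\cdot)\in C^{1,1}(V_{\rm ad})$, then* $|\tilde u_n-u^*|\preceq n^{-1/2-2/d}$.

c) *If $d\ge4$, then* $|\bar u_n-u^*|\preceq n^{-1/2-1/d}$.

*Proof* Take $\varphi(u,v)=g(u,v)-Hu$ in Proposition 10. Then $\hat G_j-H\hat u_j=\nu_j(u_j)+e_j$.

If $|u_j|>j^{-1/d}$, this is $\preceq|u_j|^2$ by (3.2) and Proposition 10 a). Otherwise, we use Lemma 8 a), Proposition 10 b) and the inequality $2st\le s^2+t^2$. Since $\varepsilon$ is arbitrary, in both cases

$$|\hat G_j-H\hat u_j|\preceq|e_j^0|+|u_j|^2+\Sigma_{2j}/j+j^{-1/2-2/d}+j^{-1}.$$

For large $j$, we have $\hat G_j=(u_j-u_{j+1})/\tau_j$. Summation by parts gives $|\sum_{j\le n}\hat G_j|\le C/\tau_n\preceq1$. Consequently,

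$$n|\tilde u_n|\preceq\sum_{j\le n}|e_j^0|+\Sigma_{2n}+n^{1/2-2/d}+1 .$$

Theorem 14 and Proposition 10 a), c) prove a) and b).

For c), let $|z|=h$. Lemma 11 gives $P_n(z)\ge-\Theta_n$, so $\psi_n(z)\ge-CR^2\bar\mu$ by (3.6). Choose $z$ opposite to $\bar u_n$. Lemma 8 e) yields

$$h|\bar u_n|\le\ell R^2\bar\mu+\Sigma_n/n .$$

The claim follows from (3.9) and Theorem 14. □

**Remark 16 (Optimality of the exponents)** For $f(u,v)=\frac12(u-\phi(v))^2$, a gradient evaluation is an evaluation of $\phi$, and $u^*=\int\phi$. Let $s\in\{1,2\}$. By Bakhvalov (1959), every randomized method with $n$ evaluations has worst-case mean error at least $cn^{-1/2-s/d}$ on the unit ball of $C^{s-1,1}$; see also Novak (2016). The exponents in Theorem 15 are thus the minimax ones.

## 4 An academic example

The gap between Theorems 14 and 15 is a property of the method.

**Theorem 17 (Sharpness)** *Let $d\ge4$ and $U_{\rm ad}=[-1,1]$. Fix $u_1$ and stepsizes satisfying Assumption 2. There is a Lipschitz function $\phi$ with $\int\phi=0$ such that, for $f(u,v)=\frac12(u-\phi(v))^2$, almost surely*

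$$\frac1n\sum_{k\le n}|u_k-u^*|^2=n^{-1/2-2/d+o(1)}.$$

*Proof* Fix a Lipschitz function $\phi_0$ of mean zero, supported inside the unit cube and equal to $1$ on a small ball. At level $i\ge1$, divide the torus into $N=2^{id}$ cubes of side $h=2^{-i}$. On each cube, place a rescaled copy of $\phi_0$, multiplied by $i^{-2}h$ and by an independent random sign. Let $\phi$ be the sum over all cubes and levels.

Then $\phi$ is Lipschitz, $u^*=0$, $H=1$ and $\nu=0$. By Theorem 14 and Fubini's theorem, it suffices to prove the lower bound almost surely over signs and samples.

Fix a small $\delta>0$, and put $L=\lceil N^{1/2+2\delta}\rceil$. Consider $\lfloor N/L\rfloor$ disjoint windows $J=(n_0,n_0+L]$ in $(N,2N]$. With $\varphi=g$, define

$$t_n=\sin\frac{2\pi(n-n_0)}L,\qquad Z_J=\sum_{n\in J}t_ne_n^0,\qquad Z_*=LhN^{-3/4+\delta/2}.$$

*Step 1: Most windows have $|Z_J|>Z_*$.* Call an index $k$ in the third quarter of $J$ *isolated* if $\omega_k$ lies in the small ball of its level-$i$ cube, and no other sample up to time $2N$ lies in that cube. These events have probabilities bounded below and pairwise covariances $O(1/N)$. By Chebyshev's inequality, there are at least $cL$ isolated indices with probability $1-O(1/L)$.

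Given the samples, $Z_J$ is linear in the signs. The ordinary Voronoi cell of an isolated sample has volume at least $c/N$ at all times $k\le n\le2N$. Also, $t_n\le0$ on the second half of $J$. So the sign of its cube has a coefficient of modulus at least $ci^{-2}hL/N$.

Erdős (1945) proved that a sum of $m$ independent signs with coefficients of modulus at least $b$ lies in a given open interval of length $2b$ with probability at most $m^{-1/2}$. It follows that

$$\mathbb P(|Z_J|\le Z_*)\le C/L+Ci^2N^{1/4+\delta/2}L^{-1/2}\le Ci^2N^{-\delta/2}.$$

By Markov's inequality and the Borel–Cantelli lemma, almost surely three quarters of the windows have $|Z_J|>Z_*$ for all large $i$.

*Step 2: Small iterates would force the opposite.* Suppose that $\Sigma_{2N}\le N^{1/2-2/d-4\delta}$. Put $\sigma_*=hN^{-1/4-2\delta}$, so that $\sigma\le2\sigma_*$. At least three quarters of the windows satisfy $\sum_J|u_n|^2\le5L\sigma_*^2$. In such a window, $|u_n|\le h$ throughout and $\sum_J|u_n|\le CL\sigma_*$.

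We have $\hat G_n=M_n(u_n)+e_n$. Lemma 8 b), c) and Proposition 10 b) give

$$\sum_{n\in J}\big|\hat G_n-M_{n_0}(0)-e_n^0\big|\le\ell LhN^{-3/4}.$$

The weights $t_n$ sum to zero, so the constant $M_{n_0}(0)$ does not contribute to $Z_J$. They also vanish at both ends of the window. Summation by parts therefore gives

$$\Big|\sum_Jt_n\hat G_n\Big|\preceq\frac1L\sum_J|u_n|\le C\sigma_*\le CLhN^{-3/4}.$$

For $\varepsilon$ small compared with $\delta$, we obtain $|Z_J|\le Z_*$ in three quarters of the windows. This contradicts Step 1.

Hence $\Sigma_{2N}>N^{1/2-2/d-4\delta}$ for all large $i$. Since $\Sigma_n$ is monotone and $\delta$ is arbitrary, the theorem follows. □

## 5 Conclusion and outlook

On a torus, the iterates of CSG can understate the accuracy that the method has reached. Its weights integrate stored gradients far better than the nearest-neighbor distance suggests, and the matching average of the stored designs inherits this accuracy. The average $\tilde u_n$ attains the minimax exponent for Lipschitz data when $d\ge2$, and for $C^{1,1}$ data when $d\ge4$.

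The results are asymptotic, and their constants depend on the number of design variables. They do not give a rate for the last iterate. Nor do they cover constant stepsizes, active constraints, empirical weights or nonlinear outer functionals. Translation invariance of the parameter set is used in Proposition 10.

The Euclidean product norm is used to obtain the convex potential of Lemma 6. Whether the $\ell^1/\ell^2$-norm of Pflug et al. (2020) gives the same averaged rates, and which exponent its iterates have, remains open.
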